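\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\newcommand{\dham}{d_{\mathrm{ham}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{A square-root law for structure-preserving eigenvalue modification of complex symplectic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an unstructured perturbation of norm $\varepsilon\le1$ moves the eigenvalues of a complex symplectic matrix $S$ to a list of reciprocal pairs. We prove that a symplectic matrix with exactly these eigenvalues exists within distance $C\sqrt{\varepsilon}$ of $S$. The constant $C$, which is not explicit, depends only on the size of $S$ and on a bound for its norm. Nothing is assumed about Jordan structure, eigenvalue gaps or condition numbers. We also prove that $1/2$ is the largest exponent valid in all dimensions. Both results hold for complex Hamiltonian matrices as well.
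\end{abstract}

\section{Introduction}

In deflation and in control design, the eigenvalues of a matrix have to be moved to prescribed places, preferably by a small change. If the matrix has a structure, the modified matrix should have it too. This paper is about the cost of that requirement for \emph{symplectic} matrices, that is, matrices $S\in\CC^{2n\times 2n}$ with
\[
S^TJS=J,\qquad J=J_{2n}=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix}.
\]
Here $^T$ is the transpose without conjugation. The characteristic polynomial of such a matrix has the form $\prod_{j=1}^n(z-\mu_j)(z-\mu_j^{-1})$. We call polynomials of this form \emph{admissible}.

Saltenberger \cite{Sal} adapted the low-rank updates of Brauer and Rado to this setting. His update replaces one pair $\lambda,\lambda^{-1}$ by $\mu,\mu^{-1}$, provided that there are eigenvectors with $x_1^TJx_2\ne0$. For simple $\lambda$, his bounds on its size are proportional to the condition number of $\lambda$. He also points out that a smallest update is hard to determine \cite[Rem.~1]{Sal}.

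To separate the cost of the structure from the cost of moving the eigenvalues, we compare two distances. For an admissible polynomial $p$, let
\begin{align*}
d(S,p)&=\min\{\|B-S\|_2:\ \det(zI-B)=p\},\\
\dsp(S,p)&=\min\{\|\hat S-S\|_2:\ \det(zI-\hat S)=p,\ \hat S\text{ symplectic}\}.
\end{align*}
Clearly $d\le\dsp$. Our question concerns the other direction.
\begin{itemize}
\item[] \emph{If some matrix within distance $\varepsilon$ of $S$ has the desired eigenvalues, how far from $S$ must one go to find a symplectic matrix that has them?}
\end{itemize}
The eigenvalues themselves may move by $\varepsilon^{1/(2n)}$, so an estimate based on their displacement deteriorates with the dimension. The true exponent does not.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For all $n$ and $R$ there is a constant $C=C(n,R)$ such that
\[
\dsp(S,p)\le C\,d(S,p)^{1/2}
\]
for every symplectic $S\in\CC^{2n\times2n}$ with $\|S\|_2\le R$ and every admissible $p$ with $d(S,p)\le1$.
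\item[(ii)] Let $m\ge1$ and $n\ge14m$. For small $t>0$ there are symplectic $S_t\in\CC^{2n\times 2n}$ with $\|S_t\|_2\le2$ and admissible $p_t$ such that
\[
d(S_t,p_t)\le c_1t^{2m+1},\qquad \dsp(S_t,p_t)\ge c_2t^{m+1},
\]
where $c_1,c_2>0$ do not depend on $t$. Hence no exponent larger than $1/2$ is valid in (i) for all $n$.
\end{enumerate}
\end{theorem}

The theorem can also be read as a statement on strong backward stability in the sense of Bunch \cite{Bunch}. If computed eigenvalues are exactly paired and have backward error $\varepsilon$, their structured backward error is $O(\sqrt\varepsilon)$. Nearly half of the digits can really be lost.

Earlier comparisons of structured and unstructured perturbations mostly concern one eigenvalue or one eigenpair \cite{Tis,KKT,Rump,BKMS}. For several structures the two errors then agree up to a small factor. For a whole spectrum we show that their ratio is unbounded, already when one pair of eigenvalues of a $6\times6$ matrix is moved (Example~\ref{ex:pair}). The unstructured distance to matrices with several prescribed eigenvalues has been studied through singular value formulas \cite{Lip,KMNT} and numerical optimization \cite[Sec.~4.5.4]{NP}. A numerical approach to a structured problem with prescribed multiplicities is given in \cite{LSS}. We know of no earlier bound for $\dsp$ in terms of $d$ with an exponent independent of $n$.

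We prove the upper bound for Hamiltonian matrices over a non-archimedean field and then transfer it to $\CC$. Section~\ref{sec:tools} collects the tools. Section~\ref{sec:border} shows which changes of the characteristic polynomial can be made by modifying $k$ rows and columns. Section~\ref{sec:upper} combines such modifications to prove (i), and Section~\ref{sec:lower} proves (ii).

Several ingredients come from elsewhere. The differential of the characteristic polynomial over a valued field is studied in \cite{CRV}. Our interpolation formula is a form of Ackermann's formula \cite{Ack}. Using the zeros of a cofactor as coordinates is the idea of separation of variables \cite{Skl} and of Gelfand--Zeitlin theory \cite{KW}, and the form $\beta$ in Lemma~\ref{lem:derivative} is closely related to Sklyanin's Poisson bracket. The lower bound uses relations among principal minors of the kind studied in \cite{HS}.

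\subsection{Notation}

Put $N=2n$. A matrix $H$ is \emph{Hamiltonian} if $JH$ is symmetric. Its characteristic polynomial is then even, and $\dham(H,p)$ is defined like $\dsp(S,p)$. For a symmetric $N\times N$ matrix $A$ we write
\[
M(z)=A-zJ,\qquad \chi_A(z)=\det M(z),\qquad W(z)=M(z)^{-1}.
\]
Thus $M(z)^T=M(-z)$, and $\chi_A$ is the characteristic polynomial of $H=J^{-1}A$. For an $N\times k$ matrix $V$ we define the polynomial
\begin{equation}\label{eq:nu}
\nu_V(z)=\chi_A(z)\det\big(V^TW(z)V\big)=(-1)^k\det\begin{bmatrix}M(z)&V\\V^T&0\end{bmatrix}.
\end{equation}
A prime on a function of $z$ denotes its derivative.

A \emph{valued field} is a field with a nontrivial non-archimedean real absolute value and residue characteristic zero. Nonzero integers therefore have absolute value one. We write $\OO=\{x:|x|\le1\}$, and $K$ always denotes an algebraically closed valued field. For a matrix, $|X|$ is the largest absolute value of an entry. For a polynomial, $\|f\|$ is the largest absolute value of a coefficient. This Gauss norm is multiplicative and extends to rational functions. The radii $\delta$ and $\gamma$ below lie in $|K^\times|$, and the same letters denote elements of these absolute values.

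Elements $y_1,\dots,y_l$ of a valued extension are \emph{generic} over a field if $|f(y)|=\|f\|$ for all polynomials $f$ over that field. Equivalently, they lie in $\OO$ and their residues are algebraically independent over its residue field. Generic elements can always be adjoined. A derivation $D$ is \emph{contractive} if $|Df|\le|f|$ for all $f$.

\section{Tools over valued fields}\label{sec:tools}

\subsection{Generic points}

The first two lemmas are standard facts of non-archimedean analysis.

\begin{lemma}\label{lem:contractive}
Let $y_1,\dots,y_l$ be generic over $K$, and let $L$ be a valued algebraic extension of $K(y)$. Every $K$-derivation $D$ of $L$ with $|Dy_i|\le1$ for all $i$ is contractive.
\end{lemma}

\begin{proof}
It suffices to treat $D=\partial/\partial y_i$ and a finite extension $L$. On $K(y)$ the claim follows from the definition of the Gauss norm. Pass to completions. The value group is divisible and the residue characteristic is zero, so the extension is unramified. Its valuation ring is thus generated by a root $\alpha$ of a monic polynomial $f$ with $\|f\|=|f'(\alpha)|=1$. Differentiating $f(\alpha)=0$ gives $|D\alpha|\le1$. Hence $D$ preserves the valuation ring. Finally, every element is a $K$-multiple of a unit.
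\end{proof}

\begin{lemma}\label{lem:minimum}
Let $K$ be complete, and let $f_1,\dots,f_j\in K[\xi_1,\dots,\xi_l]$ include the variables $\xi_i$. Suppose that $\mathcal U=\{\xi\in K^l:|f_i(\xi)|\le1\text{ for all }i\}$ contains $0$, and that $g\in K[\xi]$ has no zero in $\mathcal U$. Then the absolute value extends to the rational function field $K(\xi)$ in such a way that all $|f_i|\le1$, some $l$ of the $f_i$ are generic over $K$, and $|g|\le|g(0)|$.
\end{lemma}

\begin{proof}
The set $\mathcal U$ is an affinoid domain of pure dimension $l$. By the affinoid Nullstellensatz, $g$ is a unit in its algebra. Pass to an irreducible component containing $0$. By Noether normalization, its algebra is finite over a Tate algebra in $l$ variables, which can be taken to be polynomials over $\OO$ in the $f_i$. Its supremum norm is the maximum of the finitely many extensions of the Gauss norm; see \cite[Secs.~6.1.2, 6.2.2]{BGR} or \cite[Prop.~2.4.4]{Ber}. One extension therefore has $|1/g|\ge|1/g(0)|$. For this extension, the residues of the $f_i$ generate a field of transcendence degree $l$ over the residue field of $K$.
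\end{proof}

\subsection{Principal minors}

For a square matrix $W$ over $K$, let $\pi_k(W)$ be the maximum of $|\det(V^TWV)|$ over all matrices $V$ with $k$ columns and $|V|\le1$. Since the residue field is infinite, this is the Gauss norm of the polynomial $V\mapsto\det(V^TWV)$.

\begin{lemma}\label{lem:minors}
\begin{enumerate}
\item[(i)] If $U,V$ have $k$ columns and $|U|,|V|\le1$, then
\[
|\det(U^TWV)+\det(V^TWU)|\le\pi_k(W).
\]
\item[(ii)] Let $G$ be a $k\times k$ matrix with $k$ even. If all its $2\times2$ minors have absolute value at most $\eta|G|$, then $|\det G|\le\pi_2(G)\,\eta^{k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Denote the sum by $\Phi(U,V)$. We use induction on $k$; the case $k=1$ is polarization. By continuity we may assume $W+W^T\ne0$.

Suppose first that $U$ and $V$ have the same first column $v$, with $v^TWv\ne0$. The induction hypothesis for the Schur complement $W_1=W-Wvv^TW/(v^TWv)$ gives
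\[
|\Phi(U,V)|\le|v^TWv|\,\pi_{k-1}(W_1)\le\pi_k(W).
\]
By continuity, the resulting bound holds for every common first column. So $\Phi$ is alternating in all $2k$ columns, up to errors of size at most $\pi_k(W)$. For odd $k$ this proves the claim, because $\Phi(U,V)=\Phi(V,U)$.

Let $k$ be even, and suppose that $c=\Phi(U,V)$ has $|c|>\pi_k(W)$. Replace $W$ by the $2k\times 2k$ matrix $[U\ V]^TW[U\ V]$. View $\Phi$ as a bilinear form on $\bigwedge^kK^{2k}$, and let $\Omega$ be the form given by the wedge product. In the standard basis, $\Omega$ is a signed permutation matrix and $|\Phi-c\Omega|<|c|$. Hence each eigenvalue $\lambda$ of $\Omega^{-1}\Phi$ satisfies $|\lambda-c|<|c|$.

On the other hand, $\lambda^2-4\det W$ divides the characteristic polynomial of $\Omega^{-1}\Phi$. It suffices to check this for a Zariski dense set of $W$. If $(W-W^T)^{-1}(W+W^T)$ has simple eigenvalues, pairing the eigenvectors for opposite eigenvalues gives a congruence of determinant one that splits $W$ into $2\times2$ blocks. Group these into two $k\times k$ blocks $W_1,W_2$. Then $\Omega^{-1}\Phi$ acts on the span of $e_1\wedge\dots\wedge e_k$ and $e_{k+1}\wedge\dots\wedge e_{2k}$ as an antidiagonal matrix with entries $2\det W_1$ and $2\det W_2$. This proves the divisibility. So two eigenvalues have sum zero, which gives the contradiction $|2c|<|c|$.

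(ii) Normalize $|G|=1$. If $|G+G^T|<1$, then $\eta\ge\pi_2(G)=1$ and there is nothing to prove. Otherwise a congruence over $\OO$ makes $G_{11}$ a unit. Its Schur complement $G_1$ satisfies $|G_1|\le\eta$ and $|G_1+G_1^T|\le\pi_2(G)$. The skew-symmetric part of $G_1$ has odd order, so its determinant is zero. Expanding $\det G_1$ about this part gives the bound.
\end{proof}

A single polynomial $\nu_V$ cannot control all principal minors, because it has zeros. Together with two derivatives it can. Put
\begin{equation}\label{eq:weight}
w_V(z)=\max\big(|\nu_V(z)|,\ |z\nu_V'(z)|,\ |z^2\nu_V''(z)|\big).
\end{equation}

\begin{lemma}\label{lem:jet}
Let $A$ be symmetric over $K$, and let the entries of the $N\times k$ matrix $V$ be generic over $K$. For every $z$ in a valued extension of $K(V)$, the polynomial $U\mapsto\nu_U(z)$ has Gauss norm at most $w_V(z)$.
\end{lemma}

\begin{proof}
If $K(z)$ and $K$ have the same residue field, then $V$ is generic over $K(z)$, and the Gauss norm equals $|\nu_V(z)|$.

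Otherwise $z=z_0+cy$ with $z_0,c\in K$ and $y$ generic over $K$. In particular $|c|\le|z|$. The Gauss norm in question is that of $\nu_U(z_0+cY)$ as a polynomial in $U$ and $Y$. Assume that it is nonzero, scale it to one, and let $\bar\nu(U,Y)$ be the reduction. If the claim fails, the residue $\bar y$ is a root of $\bar\nu(\bar V,\cdot)$ of multiplicity at least three. Then the cube of the corresponding irreducible polynomial divides $\bar\nu(U,Y)$. But $\bar\nu$ has degree at most two in each entry of $U$, so this factor does not involve $U$. This contradicts the transcendence of $\bar y$.
\end{proof}

\section{Bordered modifications}\label{sec:border}

Suppose that the $k$ columns of $V$ are part of a basis of $\OO^N$, and let
\[
\BB(V)=\{VF^T+FV^T:\ F\text{ is an }N\times k\text{ matrix}\}.
\]
After a congruence over $\OO$, these are the symmetric matrices supported in the first $k$ rows and columns. For symmetric $\Psi$, the functional $X\mapsto\tr(\Psi X)$ on $\BB(V)$ has norm $|\Psi V|$. By \eqref{eq:nu}, adding an element of $\BB(V)$ to $A$ does not change $\nu_V$.

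In this section $K$ is complete and $k\ge2$ is even. We fix a symmetric matrix $A_0$ over $\OO$ whose entries on and above the diagonal are algebraically independent over $\mathbb Q$. We also fix an $N\times k$ matrix $V$ over $K$ whose entries are generic over a subfield containing those of $A_0$. The functions $\nu_V$ and $w_V$ are formed from $A_0$.

\begin{proposition}\label{prop:border}
Let $\varepsilon<\delta^2\le1$. Let $q\in K[z]$ be even, of degree less than $N$, and suppose that
\begin{equation}\label{eq:hyp}
|q(z)|\le\varepsilon^kw_V(z)
\end{equation}
for all $z$ with $|z|\le1$ in all valued extensions of $K$. Then for every $A_1\in A_0+\BB(V)$ with $|A_1|\le1$ and every $\gamma>0$ there is $A_2\in A_0+\BB(V)$ with
\[
|A_2-A_1|\le\delta,\qquad\|\chi_{A_2}-\chi_{A_1}-q\|\le\gamma .
\]
\end{proposition}

The proof takes up the rest of this section. We assume that $A_2$ does not exist, so that $q\ne0$, and derive a contradiction.

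\subsection{Reduction to a linear problem}

Let $X_1,\dots,X_l$ be an $\OO$-basis of $\{X\in\BB(V):|X|\le1\}$. With indeterminates $\xi_i$, put
\[
A=A_1+\delta\sum_i\xi_iX_i .
\]
From now on $M$, $W$, $H$ and $\chi=\chi_A$ refer to this matrix. Choose a linear functional $\ell$ on $K[z]$ with $\ell(q)=1$, and let $\sigma=\ell(\chi-\chi_{A_1})$. Apply Lemma~\ref{lem:minimum} with $g=1-\sigma$, taking for the $f_i$ the variables $\xi_i$ and the coefficients of $(\chi-\chi_{A_1}-\sigma q)/\gamma$. This is possible because a zero of $g$ in $\mathcal U$ would give $A_2$. We obtain an absolute value on $K(\xi)$ with $|A|\le1$ and $|g|\le1$.

Adjoin two $k$-vectors $x,y$ and a scalar $s$ that are jointly generic over $K(\xi)$. Let $L$ be the algebraic closure of the resulting field. We work over $L$ and set
\[
U=V[\,x\ \ y\,],\qquad u=V(x+sy),\qquad v=Vy .
\]
Then $\BB(U)\subseteq\BB(V)$, and $U^TJ^{-1}U$ is a unit multiple of $J_2$.

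For $X\in\BB(U)$, let $D_X$ be the derivation of $L$ with $D_XA=X$ that vanishes on $K$, $x$, $y$ and $s$. It depends linearly on $X$, and $D_X\chi=\tr(\adj M(z)\,X)$ coefficientwise. If $D_X\chi$ is a multiple of $q$, then $D_X$ annihilates all $f_i$ other than the $\xi_i$. Lemma~\ref{lem:contractive} therefore gives
\begin{equation}\label{eq:cauchy}
|D_Xf|\le\frac{|X|}{\delta}\,|f|\qquad\text{for all }f\in L,\ \text{ if }D_X\chi\in Lq .
\end{equation}
\emph{It is thus enough to find $X\in\BB(U)$ with $D_X\chi=q$ and $|X|<\delta$.} Indeed, $D_Xg=-1$ would then contradict \eqref{eq:cauchy}.

Let $\TT=\{X\in\BB(U):D_X\chi=0\}$. Let $\GG$ be the span of the coefficients of $\adj M(z)+\adj M(-z)$. The functionals on $\BB(U)$ that vanish on $\TT$ are exactly the maps $X\mapsto\tr(\Gamma X)$ with $\Gamma\in\GG$. Each such $\Gamma$ is symmetric and equals a polynomial in $H$ times $J^{-1}$. Consequently
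\begin{equation}\label{eq:commute}
\Gamma_1Jf(H)\Gamma_2=\Gamma_2Jf(H)\Gamma_1\qquad(\Gamma_1,\Gamma_2\in\GG,\ f\in L[z]).
\end{equation}
The unit ball of $\TT$ is a direct summand of the unit ball of $\BB(U)$. So functionals extend from $\TT$ to $\BB(U)$ without increase of norm. In particular, for symmetric $\Psi$ and for $X_0\in\BB(U)$,
\begin{gather}
|\tr(\Psi X)|\le\eta|X|\text{ on }\TT\quad\Longrightarrow\quad|(\Psi-\Gamma)U|\le\eta\text{ for some }\Gamma\in\GG,\label{eq:dual1}\\
\min_{X\in\TT}|X_0+X|=\max\{|\tr(\Gamma X_0)|:\ \Gamma\in\GG,\ |\Gamma U|\le1\}.\label{eq:dual2}
\end{gather}

We shall interpolate $q$ at the roots of the polynomial $a$ below. Define
\[
a(z)=u^T\adj M(z)\,u,\qquad\Theta(z)=\big(U^TW(z)U\big)^{-1}=\Sigma(z)+\theta(z)J_2,
\]
where $\Sigma$ is symmetric. The polynomial $a$ has degree $N-2$ and simple roots, and every root $\zeta$ satisfies
\begin{equation}\label{eq:nondeg}
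\chi(\zeta)\ne0,\qquad\nu_U(\zeta)\ne0,\qquad\Sigma(\zeta)\ne0 .
\end{equation}
To see this, note that $(A,u,v)$ can be specialized to $A_0$ and two columns of $V$. Its entries are therefore algebraically independent over $\mathbb Q$, apart from the symmetry of $A$. After a congruence it suffices to consider a Zariski general pair $(A,J)$ with $u=e_1$ and $v=e_2$.

Then $a$ is the determinant of the trailing block $M_1$ of order $N-1$. A direct sum of $2\times2$ blocks and one scalar shows that it has $N-2$ simple roots. Hence $\adj M_1(\zeta)\ne0$. In a general basis its first diagonal entry $\nu_U(\zeta)$ is nonzero, and for a general first column of $A$ so is $\chi(\zeta)$. Finally, $A_{11}$ enters $\Sigma_{11}$ additively and does not affect $\zeta$.

\subsection{Two first estimates}

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(i)] $\|a\|\ge\delta$.
\item[(ii)] If $a(\zeta)=0$, $\Gamma\in\GG$ and $|\Gamma U|\le1$, then $|u^T\Gamma JW(\zeta)u|\le1/\delta$.
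\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $Z=J^{-1}U$. The coefficient of $z^{N-2}$ in $a$ is $(J^{-1}u)^TA(J^{-1}u)$. Since $s$ is generic, its absolute value is $|Z^TAZ|$. Suppose that this is less than $\delta$.

Let $C$ be a symmetric $2\times2$ integer matrix. By \eqref{eq:cauchy}, the functional $X\mapsto\tr(ZCZ^TX)=D_X\tr(CZ^TAZ)$ has norm less than one on $\TT$. By \eqref{eq:dual1} there is $\Gamma_C\in\GG$ with $|(ZCZ^T-\Gamma_C)U|<1$. Both $Z^TU$ and $Z^TJZ$ are unit multiples of $J_2$. Taking $f=1$ in \eqref{eq:commute} and multiplying by $U^T$ and $U$, we get
\[
|C_1J_2C_2-C_2J_2C_1|<1
\]
for all such $C_1,C_2$. This is false for $\diag(1,0)$ and $\diag(0,1)$.

(ii) Let $X=J\Gamma uu^T-uu^T\Gamma J$. Then $X\in\BB(U)$ and $|X|\le1$. For $\Gamma_1\in\GG$, the matrix $\Gamma_1J\Gamma$ is skew-symmetric by \eqref{eq:commute}. Hence $\tr(\Gamma_1X)=2u^T\Gamma_1J\Gamma u=0$, so $X\in\TT$.

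With $Y(z)=\Gamma JW(z)=W(z)J\Gamma$ we have, for fixed $z$,
\[
D_XW=-WXW=-Yuu^TW+Wuu^TY .
\]
Thus $D_X(u^TWu)=0$, which gives $D_Xa=0$ and $D_X\zeta=0$. Since $u^TW(\zeta)u=0$, it follows that
\[
D_X\big(u^TW(\zeta)v\big)=-\big(u^TY(\zeta)u\big)\,u^TW(\zeta)v .
\]
The last factor is nonzero because $\nu_U(\zeta)\ne0$. Now apply \eqref{eq:cauchy}.
\end{proof}

\subsection{The derivative at the interpolation nodes}

The next lemma is the source of the square root. We approximate two gradients by elements of $\GG$, each with an error proportional to $1/\delta$. The approximations commute in the sense of \eqref{eq:commute}, whereas the gradients do not.

\begin{lemma}\label{lem:derivative}
Every root $\zeta$ of $a$ with $|\zeta|\le1$ satisfies $|a'(\zeta)|\ge\delta^{2k-2}w_V(\zeta)$.
\end{lemma}

\begin{proof}
Throughout the proof, functions of $z$ and their derivatives are evaluated at $\zeta$. The derivation $\partial=\partial/\partial s$ is contractive. Put
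\[
\rho=|\partial\zeta|,\qquad r=\max\Big(\rho,\ \max_{X\in\TT,\,|X|\le\delta}|D_X\zeta|\Big),\qquad b=|\det\Sigma|^{1/2}.
\]
Then $\rho\le r\le|\zeta|$ and $b\le|\Sigma|$. In the first three steps we prove
\begin{equation}\label{eq:b}
b\ge\delta^2|\zeta|/r .
\end{equation}

\emph{Step 1: the direction of $\Sigma$ varies.} The equation $a(\zeta)=0$ reads
\[
\Sigma_{22}-2s\Sigma_{12}+s^2\Sigma_{11}=0 .
\]
Let $\hat\Sigma$ be $\Sigma$ divided by an entry of largest absolute value. It satisfies the same equation. If $|\partial\hat\Sigma|<1$, differentiating once gives $|s\hat\Sigma_{11}-\hat\Sigma_{12}|<1$, and differentiating again gives $|\hat\Sigma_{11}|<1$. Then $|\hat\Sigma|<1$, which is impossible. So $|\partial\hat\Sigma|=1$.

The pair $(A,U)$ does not depend on $s$, hence $\partial\Sigma=\Sigma'\partial\zeta$ and $\rho>0$. Consider the symmetric matrix
\[
\Delta=\Sigma'J_2\Sigma-\Sigma J_2\Sigma' .
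\]
Up to nonzero integer factors, its entries are the $2\times2$ minors formed from $(\Sigma_{11},\Sigma_{12},\Sigma_{22})$ and the derivative of this vector. Therefore
\begin{equation}\label{eq:Delta}
|\Delta|=|\Sigma|^2/\rho .
\end{equation}
We fix a symmetric $2\times2$ integer matrix $C$ with $|\tr(C\Delta)|=|\Delta|$.

\emph{Step 2: two gradients are close to $\GG$.} Let $P=WU\Theta$ and $Q=W^TU\Theta^T$. Then
\[
U^TP=U^TQ=I_2,\qquad MP=U\Theta,\qquad M^TQ=U\Theta^T,\qquad\Theta'=-Q^TJP .
\]
The derivative of $\Theta$ in the direction $X$, at fixed $z$, is $Q^TXP$. For a $2\times2$ matrix $F$, the gradient of $2\tr(F\Theta)$ at fixed $z$ is therefore
\[
\Psi_F=PFQ^T+QF^TP^T .
\]

Let $\varphi$ be one of the functions $\tr(C\Sigma)$, $\theta$, $\det\Sigma$. Its derivative in a direction $X\in\TT$, at fixed $z$, equals $D_X\varphi-\varphi'D_X\zeta$. By \eqref{eq:cauchy} and the contractivity of $\partial$,
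\[
|D_X\varphi|\le|\varphi||X|/\delta,\qquad|\varphi'|=|\partial\varphi|/\rho\le|\varphi|/\rho .
\]
At fixed $z$, the function $\det\Sigma+\theta^2=\chi/\nu_U$ has derivative zero along $\TT$. If $\theta\ne0$, the derivative of $\theta$ can thus also be computed as that of $\det\Sigma$ divided by $-2\theta$. We use the better of the two estimates and put
\[
\kappa_1=|\Sigma|,\qquad\kappa_2=\begin{cases}|\theta|&\text{if }|\theta|\le b,\\ b^2/|\theta|&\text{if }|\theta|>b.\end{cases}
\]
The functional $X\mapsto D_X\zeta$ on $\TT$ is represented by a symmetric matrix $\Lambda$ with $|\Lambda U|\le r/\delta$. By \eqref{eq:dual1}, there are $\Gamma_1,\Gamma_2\in\GG$ such that
\begin{equation}\label{eq:approx}
\Psi_C-\Gamma_1=\Xi_1+c_1\Lambda,\qquad\Psi_{J_2}-\Gamma_2=\Xi_2+c_2\Lambda,\qquad|\Xi_iU|\le\frac{\kappa_i}\delta,\qquad|c_i|\le\frac{\kappa_i}\rho .
\end{equation}

\emph{Step 3: the gradients do not commute.} On symmetric matrices define the alternating form
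\[
\beta(Y_1,Y_2)=\tr\big(\Theta\,U^T(Y_1M^TY_2-Y_2M^TY_1)U\big).
\]
As $|M|\le1$, we have $|\beta(Y_1,Y_2)|\le|\Theta||Y_1U||Y_2U|$. Since $\beta(\Lambda,\Lambda)=0$, \eqref{eq:approx} gives
\begin{equation}\label{eq:error}
|\beta(\Psi_C-\Gamma_1,\Psi_{J_2}-\Gamma_2)|\le\eta:=\frac{|\Theta||\Sigma|\kappa_2r}{\rho\,\delta^2}.
\end{equation}
We expand the left side into four terms. First, $\beta(\Gamma_1,\Gamma_2)=0$ by \eqref{eq:commute}, because $M^T=J(H+\zeta I)$.

Next let $\Gamma\in\GG$, and put $\Gamma_0=U^T\Gamma U$ and $R=U^T\Gamma M^TWU=U^TWM^T\Gamma U$. Then
\[
U^T\Gamma M^T\Psi_FU=R\Theta F+\Gamma_0\Theta^TF^T,\qquad U^T\Psi_FM^T\Gamma U=F\Theta R+F^T\Theta^T\Gamma_0 .
\]
The terms with $R$ cancel in the trace, which leaves
\[
\beta(\Gamma,\Psi_F)=2\theta\,\tr\big(F^T(J_2\Gamma_0\Sigma-\Sigma\Gamma_0J_2)\big).
\]
The matrix in the inner parentheses is symmetric, so $\beta(\Gamma_1,\Psi_{J_2})=0$. Moreover $U^T\Psi_{J_2}U=0$. Hence \eqref{eq:approx} gives $|U^T\Gamma_2U|\le\kappa_2r/(\rho\delta)$, and so $|\beta(\Gamma_2,\Psi_C)|\le\eta$.

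For the remaining term, note that
\[
P^TM^TP=P^TM^TQ=Q^TM^TQ=\Theta^T,\qquad Q^TM^TP=\Theta-2\zeta\Theta' .
\]
With $Z=\Theta-\Theta^T-2\zeta\Theta'$, it follows that
\[
U^T\Psi_{F_1}M^T\Psi_{F_2}U=(F_1+F_1^T)\Theta^T(F_2+F_2^T)+F_1ZF_2 .
\]
Consequently
\[
\beta(\Psi_C,\Psi_{J_2})=\tr\big(C(ZJ_2\Theta-\Theta J_2Z)\big)=-2\zeta\tr(C\Delta).
\]
The last equality holds because the skew-symmetric parts of $Z$ and $\Theta$ drop out.

Now \eqref{eq:Delta} and \eqref{eq:error} yield $|\zeta||\Sigma|^2/\rho\le\eta$. Since $\kappa_2\le b$ and $|\theta|\kappa_2\le b^2$, we obtain
\[
\frac{\delta^2|\zeta|}r\le\frac{|\Theta|\kappa_2}{|\Sigma|}\le\max\Big(b,\frac{b^2}{|\Sigma|}\Big)=b .
\]
This is \eqref{eq:b}.

\emph{Step 4: from $U$ to $V$.} Let $\alpha_1=v^TWu$ and $\alpha_2=u^TWv$. As $u^TWu=0$,
\[
\nu_U=-\chi\alpha_1\alpha_2,\qquad b=\frac{|\alpha_1+\alpha_2|}{|\alpha_1\alpha_2|}.
\]
Applying $\partial$ to $a(\zeta)=0$ gives $a'\partial\zeta=-\chi(\alpha_1+\alpha_2)$. Hence
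\begin{equation}\label{eq:aprime}
|a'|=|\nu_U|\,b/\rho,\qquad\min(|\alpha_1|,|\alpha_2|)\le1/b\le\delta^{-2}.
\end{equation}

The root $\zeta$ and its derivatives $\zeta_i=\partial\zeta/\partial x_i$ lie in the algebraic closure of $K(\xi,x+sy)$, and $y$ is generic over this field. Since $\partial\zeta=\sum_iy_i\zeta_i$, we get $\rho=\max_i|\zeta_i|$. Also $\partial\zeta/\partial y_i=s\zeta_i$. So the derivations
\[
\frac{\partial}{\partial x_i}-\frac{\zeta_i}{\partial\zeta}\,\partial,\qquad\frac{\partial}{\partial y_i}-\frac{s\zeta_i}{\partial\zeta}\,\partial
\]
are contractive. They annihilate $A$ and $\zeta$, hence also the $k\times k$ matrix $G=V^TWV$. We draw two conclusions.

First, $\nu_U/\chi=\det([x\ y]^TG[x\ y])$ is a homogeneous polynomial in $x,y$. Applying these derivations four times extracts its coefficients. Therefore $\pi_2(G)\le|\nu_U/\chi|$.

Second, $|G(x+sy)|=|\alpha_1|$, because $y$ is generic. The first family of derivations gives
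\[
|Ge_i-(\zeta_i/\partial\zeta)\,Gy|\le|\alpha_1|\qquad(1\le i\le k).
\]
So $G$ is within $|\alpha_1|$ of a matrix of rank at most one, and its $2\times2$ minors are bounded by $|\alpha_1||G|$. The same argument applies to $G^T$ and $\alpha_2$.

By \eqref{eq:aprime} and Lemma~\ref{lem:minors}(ii), we conclude that $|\nu_V|=|\chi\det G|\le\delta^{4-2k}|\nu_U|$.

Finally, some contractive $K$-derivation $D$ has $|D\zeta|=r$. Applying it to $\nu_V(\zeta)$ and $\nu_V'(\zeta)$ gives $r^2|\nu_V''|\le r|\nu_V'|\le|\nu_V|$. Thus $w_V\le|\zeta|^2|\nu_V|/r^2$. With \eqref{eq:b} and \eqref{eq:aprime} we arrive at
\[
|a'|\ge\delta^{2k-2}\,\frac{|\zeta||\nu_V|}{r\rho}\ge\delta^{2k-2}w_V .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:border}}

By \eqref{eq:nondeg}, $a(H)$ is invertible. Put
\[
c=Jq(H)a(H)^{-1}J^{-1}u,\qquad X_0=\tfrac12(cu^T+uc^T)\in\BB(U).
\]
The identity $\adj M(z)\,J(H-zI)=\chi(z)I$ shows that $u^T\adj M(z)\,c\equiv q(z)$ modulo $\chi$. Both sides have degree less than $N$, so they are equal. Since $q$ is even, $D_{X_0}\chi=q$.

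Write
\[
\frac{q(z)}{a(z)}=\sum_{a(\zeta)=0,\ |\zeta|\le1}\frac{c_\zeta}{z-\zeta}+h(z),\qquad c_\zeta=\frac{q(\zeta)}{a'(\zeta)},
\]
and let $\omega=(\varepsilon/\delta^2)^k<1$. By \eqref{eq:hyp} and Lemma~\ref{lem:derivative}, $|c_\zeta|\le\omega\delta^2$. As $\|q\|\le\varepsilon^k$, Lemma~\ref{lem:first}(i) gives
\[
\|h\|\le\max(\varepsilon^k/\delta,\ \omega\delta^2)\le\omega\delta .
\]
The denominator of $h$ is a product of factors $1-z/\zeta$ with $|\zeta|>1$. Since $|H|\le1$, this implies $|h(H)|\le\|h\|$.

For $\Gamma\in\GG$ with $|\Gamma U|\le1$, Lemma~\ref{lem:first}(ii) now gives
\[
|\tr(\Gamma X_0)|=\Big|\sum_\zeta c_\zeta\,u^T\Gamma JW(\zeta)u+u^T\Gamma Jh(H)J^{-1}u\Big|\le\omega\delta .
\]
By \eqref{eq:dual2}, some $X\in X_0+\TT$ has $|X|<\delta$. It satisfies $D_X\chi=q$, which is the required contradiction. \qed

\section{Bounding the structured distance}\label{sec:upper}

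\subsection{Hamiltonian matrices}

We first work over the field $K_0$ of complex Puiseux series in $t$, with $|t|<1$. The effect of a non-Hamiltonian perturbation is split by degree. The term of degree $k$ is then reproduced with a border of width $k$. The borders are nested, so no step changes the minors needed in later steps.

\begin{proposition}\label{prop:valued}
Let $A$ be symmetric and $E$ skew-symmetric over $K_0$, with $|A|\le1$ and $|E|<\delta^2\le1$. Suppose that $p(z)=\det(A+E-zJ)$ is even. Then for every $\gamma>0$ there is a symmetric $\hat A$ over $K_0$ with $|\hat A-A|\le\delta$ and $\|\chi_{\hat A}-p\|\le\gamma$.
\end{proposition}

\begin{proof}
By Robinson's model completeness theorem \cite{Rob}, a finite system of polynomial equations and inequalities between absolute values is solvable in $K_0$ if it is solvable in a valued extension. So we may enlarge the field. We may also assume $\gamma\le\delta$.

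Let $A_0=A+\gamma Y$, where $Y$ is symmetric with generic entries. Next adjoin an $N\times N$ matrix with generic entries, and let $V_k$ consist of its first $k$ columns. Let $K$ be the completed algebraic closure of the resulting field.

From here on $W$, $\nu_{V_k}$ and $w_{V_k}$ are formed from $A_0$. Let $q_k$ be the part of $\det(A_0+E-zJ)$ of degree $k$ in $E$:
\[
q_k(z)=\chi_{A_0}(z)\sum_{\#I=\#I'=k}\det W(z)_{I,I'}\,\det E_{I',I}.
\]
Transposition shows that $q_k(-z)=(-1)^kq_k(z)$. Since $p$ is even, it follows that
\[
\|p-\chi_{A_0}-q_2-q_4-\dots-q_N\|\le\gamma .
\]
For even $k$ we have $\det E_{I',I}=\det E_{I,I'}$. Lemma~\ref{lem:minors}(i) and Lemma~\ref{lem:jet} therefore give
\[
|q_k(z)|\le|E|^k\,|\chi_{A_0}(z)|\,\pi_k(W(z))\le|E|^k\,w_{V_k}(z).
\]
The resulting bound extends to the roots of $\chi_{A_0}$ by continuity.

Apply Proposition~\ref{prop:border} with $V=V_k$ and $q=q_k$ for $k=2,4,\dots,N$, in this order. The current matrix lies in $A_0+\BB(V_k)$ at step $k$, because $\BB(V_2)\subset\BB(V_4)\subset\cdots$. By the ultrametric inequality, the final matrix has the required properties.
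\end{proof}

\begin{theorem}\label{thm:ham}
For every $n$ there is a constant $C_n$ with the following property. If $H\in\CC^{2n\times2n}$ is Hamiltonian, $p$ is a monic even polynomial of degree $2n$, and $\varepsilon=d(H,p)$, then
\[
\dham(H,p)\le C_n\sqrt{\varepsilon\,(\|H\|_2+\varepsilon)} .
\]
\end{theorem}

\begin{proof}
By scaling and compactness it suffices to prove the following assertion.
\begin{itemize}
\item[] \emph{There is $C$ with this property. Let $H$ be Hamiltonian, let $B$ have an even characteristic polynomial, let $\|H\|_2\le1$ and $\|B-H\|_2\le1$, and let $\eta>0$. Then some Hamiltonian $\hat H$ satisfies $\|\hat H-H\|_2^2\le C\|B-H\|_2$, and the coefficients of its characteristic polynomial are within $\eta$ of those for $B$.}
\end{itemize}
In terms of real and imaginary parts, this is a first-order sentence about an ordered field. By the Tarski--Seidenberg principle \cite{BCR}, it suffices to prove it in the real closed field of real Puiseux series, whose algebraic closure is $K_0$. There we take $C=1/t$. Note that the series $\|X\|_2$ has absolute value $|X|$.

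The case $B=H$ is trivial. If $|B-H|=1$, take a diagonal Hamiltonian matrix with the eigenvalues of $B$. Otherwise choose $\delta$ with
\[
|B-H|<\delta^2<\min(1,\ |B-H|/|t|).
\]
Split $JB=A+E$ into its symmetric and skew-symmetric parts, and apply Proposition~\ref{prop:valued} with $\gamma<|\eta|$. Then $\hat H=J^{-1}\hat A$ satisfies $|\hat H-H|^2\le\delta^2<|C||B-H|$. For nonnegative series, a strict inequality of absolute values implies the same inequality in the order. This proves the assertion.
\end{proof}

\subsection{Symplectic matrices}

The Cayley transform $S\mapsto(S-I)(S+I)^{-1}$ is an analytic bijection from the matrices without eigenvalue $-1$ to those without eigenvalue $1$, and its inverse is analytic. Under it, symplectic matrices correspond to Hamiltonian matrices, and admissible characteristic polynomials correspond to even ones. It remains to deal with the eigenvalue $-1$.

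\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose that the claim fails along a sequence $(S_j,p_j)$, and let $B_j$ attain $d(S_j,p_j)$. A diagonal symplectic matrix shows that $\dsp(S_j,p_j)\le2R+1$. Hence $\varepsilon_j=\|B_j-S_j\|_2\to0$. We may assume that $S_j$ and $B_j$ converge to a symplectic matrix $S_0$.

For $B$ near $S_0$, let $\Pi=\Pi(B)$ be the spectral projector for the eigenvalues near $-1$, and let $\Pi_0=\Pi(S_0)$. Kato's transformation \cite[Sec.~I.4.6]{Kato},
\[
T(B)=\big(\Pi\Pi_0+(I-\Pi)(I-\Pi_0)\big)\big(I-(\Pi-\Pi_0)^2\big)^{-1/2},
\]
is analytic in $B$ and satisfies $T(B)^{-1}\Pi T(B)=\Pi_0$. Its inverse is obtained by exchanging $\Pi$ and $\Pi_0$. If $B$ is symplectic, then $J^{-1}\Pi^TJ=\Pi$, and so $T(B)$ is symplectic.

Conjugate $S_j$ by $T(S_j)$ and $B_j$ by $T(B_j)$. The results differ by $O(\varepsilon_j)$. They are block diagonal with respect to the fixed $J$-orthogonal decomposition $\ker\Pi_0\oplus\operatorname{range}\Pi_0$, and each block has an admissible characteristic polynomial. In fixed symplectic bases, apply the Cayley transform to the first block and to the negative of the second.

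Theorem~\ref{thm:ham} gives Hamiltonian modifications of size $O(\sqrt{\varepsilon_j})$. Transforming back, we obtain $\dsp(S_j,p_j)=O(\sqrt{\varepsilon_j})$, a contradiction.
\end{proof}

\begin{remark}
Complex modifications are needed even when $S$ is real. There are real matrices arbitrarily close to $S=J_4$ with eigenvalues $\pm ir,\pm i/r$ and $r>1$. By Krein's stability theorem \cite{YS}, all real symplectic matrices close to $J_4$ have their eigenvalues on the unit circle.
\end{remark}

\section{Sharpness of the exponent}\label{sec:lower}

For even $l$, let $J^{(l)}$ be the antidiagonal matrix with entry $(-1)^i$ in row $i$. It is congruent to $J_l$ by a signed permutation, so we may use it in place of $J_l$. A weighted shift $e_i\mapsto h_ie_{i+1}$, $e_l\mapsto0$, is Hamiltonian for $J^{(l)}$ if $h_i=h_{l-i}$.

The map $H\mapsto(I+H/4)(I-H/4)^{-1}$ takes Hamiltonian matrices of norm one to symplectic matrices of norm less than two. It is bi-Lipschitz on a neighbourhood of the closed unit ball. It therefore suffices to give Hamiltonian examples. The first one concerns the problem of \cite{Sal}, in which only one pair of eigenvalues moves.

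\begin{example}\label{ex:pair}
Let $H_t$ be the $6\times6$ shift with weights $(1,t^3,t^2,t^3,1)$, and let $p_t=z^4(z^2-t^4)$. Putting $t^4$ in position $(1,2)$ shows that $d(H_t,p_t)\le t^4$. We claim that $\dham(H_t,p_t)/t^4\to\infty$ as $t\to0$.

Otherwise, along a sequence $t\to0$, there are Hamiltonian matrices $\hat H_t=H_t+O(t^4)$ with characteristic polynomial $p_t$. Let $D=\diag(t,t^{-1},1,1,t,t^{-1})$. A subsequence of $t^{-2}D^{-1}\hat H_tD$ converges. Its limit is the unweighted shift with additional entries $\alpha,\alpha,\kappa,\tau$ in positions $(1,2)$, $(5,6)$, $(1,6)$, $(5,2)$. The first two are equal because of the Hamiltonian structure. Comparing characteristic polynomials gives
\[
z^2\big((z^2-\alpha)^2-\kappa\tau\big)-\kappa=z^4(z^2-1).
\]
This forces $\kappa=0$, $\alpha^2=0$ and $2\alpha=1$, which is impossible.
\end{example}

To approach the exponent $1/2$ we use three shifts. An unstructured perturbation can join them into one directed cycle. A Hamiltonian perturbation also creates the reverse connections, and these affect other coefficients.

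\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $H_t$ be the direct sum of three weighted shifts of orders
\[
l_1=4m,\qquad l_2=8m,\qquad l_3=N-12m\ge16m .
\]
In each shift, the first $m$ and the last $m$ weights are $1$, and all others are $t$. Join the end of each shift to the start of the next, cyclically, with weight $t^{2m+1}$. The result has characteristic polynomial $p_t=z^N-t^N$. Hence $d(H_t,p_t)\le t^{2m+1}$.

A nearest Hamiltonian matrix with this polynomial can be chosen semialgebraically in $t$. For small $t$ it is then given by Puiseux series \cite{BCR}. So it suffices to rule out a Hamiltonian $E$ over $K_0$ with
\[
|E|<|t|^{m+1},\qquad\det(zI-H_t-E)=p_t .
\]

Assume that $E$ exists, and consider the pencil $J(H_t+E-zI)$, where now $J=\bigoplus_j J^{(l_j)}$. Within a block of order $l$, arrange the indices as $l,1,l-1,2,\dots,l/2$. For $E=0$ this block is tridiagonal, with off-diagonal entries
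\[
\pm z,\ \pm h_1,\ \pm z,\ \pm h_2,\ \dots,\ \pm h_{l/2-1},\ \pm z .
\]
Its only nonzero diagonal entry is $\pm t$, in the last position. We call the first position the \emph{port} of the block.

We reduce the pencil to the three ports by two Schur complements. We work in the ring of power series whose coefficients tend to zero, with the Gauss norm. A series is called \emph{small} if its norm is less than one.

First eliminate positions $2,\dots,2m+1$ of each block. For $E=0$ the pivot has determinant $\pm1$, and the only new entries are $\pm z^{m+1}$ between the port and position $2m+2$. The perturbation changes the Schur complement by a series of norm at most $|E|$.

Next substitute $z=ty$, divide the matrix by $t$, and multiply the rows and columns of the ports by $t^{-m}$. The nonzero unperturbed entries become $\pm1$, $\pm y$ and $\pm y^{m+1}$. The perturbation is now small outside the $3\times3$ block of the ports. Within that block, its coefficient of $y^i$ has absolute value less than $|t|^{i-m}$.

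Finally eliminate all positions other than the ports. Again the unperturbed pivot has determinant $\pm1$. Every step preserves the symmetry $M(z)^T=M(-z)$. Up to a small error, the result is
\[
\diag(\pm y^{l_1},\pm y^{l_2},\pm y^{l_3})+F(y),\qquad F(y)^T=F(-y),
\]
where $F$ is a polynomial matrix of degree less than $m$. The determinant of the exact Schur complement is $\pm(y^N-1)$ plus a small series.

Let $\kappa\ge1$ be the largest norm of a minor of $F$, counting the empty minor $1$. Write $F_I$ for the principal minor with index set $I$, and let $l_I=\sum_{i\in I}l_i$. Expanding the determinant gives
\[
\Big\|\sum_{I\subseteq\{1,2,3\}}\pm\,y^{N-l_I}F_I(y)\ -\ (y^N-1)\Big\|<\kappa .
\]
The numbers $l_I$ differ by at least $4m$, while $\deg F_I<3m$. So the terms of the sum have no power of $y$ in common. It follows that
\begin{equation}\label{eq:principal}
\|F_I\|<\kappa\quad(\#I=1,2),\qquad\|\det F\pm1\|<\kappa\quad\text{for one choice of sign}.
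\end{equation}

Let $G=\adj F$. For $\{i,j,k\}=\{1,2,3\}$ we have
\[
F_{ij}F_{ji}=F_{ii}F_{jj}-G_{kk},\qquad G_{ij}G_{ji}=G_{ii}G_{jj}-F_{kk}\det F .
\]
By \eqref{eq:principal}, both right sides have norm less than $\kappa^2$. The symmetry of $F$ gives $\|F_{ij}\|=\|F_{ji}\|$ and $\|G_{ij}\|=\|G_{ji}\|$. Hence all minors of order one and two have norm less than $\kappa$.

If $\kappa>1$, it follows that $\|\det F\|=\kappa$. If $\kappa=1$, it follows that $\|\det F\|<1$. In both cases $\|\det F\pm1\|=\kappa$, contrary to \eqref{eq:principal}.

Thus $\dham(H_t,p_t)\ge c\,t^{m+1}$ for some $c>0$ and all small $t$. Since $(m+1)/(2m+1)\to1/2$, the exponent cannot be raised uniformly in $n$, either in Theorem~\ref{thm:ham} or in Theorem~\ref{thm:main}(i).
\end{proof}

\section{Summary}

For complex symplectic and Hamiltonian matrices of fixed size and bounded norm, every correctly paired spectrum reached by a perturbation of size $\varepsilon\le1$ can be reached by a structure-preserving perturbation of size $O(\sqrt\varepsilon)$. No larger exponent works in all dimensions, and a linear bound fails already for one pair of eigenvalues of a $6\times6$ matrix. The proof gives no explicit value for the constant, and we have not determined the best exponent for each individual dimension.

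\begin{thebibliography}{99}\small
\bibitem{Ack} J.~Ackermann, Der Entwurf linearer Regelungssysteme im Zustandsraum, \emph{Regelungstechnik} 20 (1972).
\bibitem{Ber} V.~G.~Berkovich, \emph{Spectral Theory and Analytic Geometry over Non-Archimedean Fields}, AMS, 1990.
\bibitem{BCR} J.~Bochnak, M.~Coste, M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{BKMS} S.~Bora, M.~Karow, C.~Mehl, P.~Sharma, Structured eigenvalue backward errors of matrix pencils and polynomials with Hermitian and related structures, \emph{SIAM J. Matrix Anal. Appl.} 35 (2014).
\bibitem{BGR} S.~Bosch, U.~G\"untzer, R.~Remmert, \emph{Non-Archimedean Analysis}, Springer, 1984.
\bibitem{Bunch} J.~R.~Bunch, The weak and strong stability of algorithms in numerical linear algebra, \emph{Linear Algebra Appl.} 88/89 (1987).
\bibitem{CRV} X.~Caruso, D.~Roe, T.~Vaccon, Characteristic polynomials of $p$-adic matrices, arXiv:1702.01653.
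\bibitem{HS} O.~Holtz, B.~Sturmfels, Hyperdeterminantal relations among symmetric principal minors, \emph{J. Algebra} 316 (2007).
\bibitem{KKT} M.~Karow, D.~Kressner, F.~Tisseur, Structured eigenvalue condition numbers, \emph{SIAM J. Matrix Anal. Appl.} 28 (2006).
\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, Springer, 1966.
\bibitem{KW} B.~Kostant, N.~Wallach, Gelfand--Zeitlin theory from the perspective of classical mechanics~I, in \emph{Studies in Lie Theory}, Birkh\"auser, 2006.
\bibitem{KMNT} D.~Kressner, E.~Mengi, I.~Naki\'c, N.~Truhar, Generalized eigenvalue problems with specified eigenvalues, \emph{IMA J. Numer. Anal.} 34 (2014).
\bibitem{LSS} H.~Lalhriatpuia, T.~Saha, P.~Sharma, Nearest structured matrix having an eigenvalue with prescribed lower bounds of algebraic and geometric multiplicities, arXiv:2609.08351.
\bibitem{Lip} R.~A.~Lippert, Fixing two eigenvalues by a minimal perturbation, \emph{Linear Algebra Appl.} 406 (2005).
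\bibitem{NP} V.~Noferini, F.~Poloni, Matrix nearness problems revisited, arXiv:2610.40313.
\bibitem{Rob} A.~Robinson, \emph{Complete Theories}, North-Holland, 1956.
\bibitem{Rump} S.~M.~Rump, Eigenvalues, pseudospectrum and structured perturbations, \emph{Linear Algebra Appl.} 413 (2006).
\bibitem{Sal} P.~Saltenberger, Structure-preserving eigenvalue modification of symplectic matrices and matrix pencils, arXiv:2301.13548.
\bibitem{Skl} E.~K.~Sklyanin, Separation of variables: new trends, \emph{Progr. Theoret. Phys. Suppl.} 118 (1995).
\bibitem{Tis} F.~Tisseur, A chart of backward errors for singly and doubly structured eigenvalue problems, \emph{SIAM J. Matrix Anal. Appl.} 24 (2003).
\bibitem{YS} V.~A.~Yakubovich, V.~M.~Starzhinskii, \emph{Linear Differential Equations with Periodic Coefficients}, Wiley, 1975.
\end{thebibliography}

\end{document}
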